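# On the least oscillation of entropy of partial maxima of discrete random variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** For independent, identically distributed (iid) random variables (rvs) with a sufficiently regular density, the entropy of the normalized partial maximum converges to that of a max stable law. For discrete rvs, Shannon entropy does not depend on the normalization, so it might converge even when there is no limit law. We show that, for every discrete distribution function (df) and every fixed $k$, the entropy of the $k$-th upper extreme has no finite positive limit. For maxima we also find how nearly constant the entropy can be. Consider the discrete dfs with no atom at the right extremity for which the upper limit of the entropy is at most $h$. Over these dfs, the infimum of the difference between the upper and lower limits is $\exp\{-(\pi^2+o(1))e^{h-1-\gamma}\}$ as $h\to\infty$, where $1+\gamma$ is the entropy of the Gumbel law. Geometric dfs attain this rate.

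**Keywords:** Shannon entropy, Discrete maxima, Extreme order statistics, Geometric law, Band-limited functions.

**MSC 2020 classification:** 60G70, 94A17, 40E05

## 1. Introduction, Definitions and Preliminary Lemmata

Let $X_1,X_2,\ldots$ be iid rvs with df $F$ and right extremity $r(F)\le\infty$. Write $X_{n-k+1:n}$ for the $k$-th largest of the first $n$, and $M_n=X_{n:n}$. Suppose that $(M_n-b_n)/a_n$ converges in distribution to a max stable law. Ravi and Saeb (2014) studied convergence of its entropy, and of the entropy of the $k$-th extreme, for nonincreasing densities. Saeb (2024) returns to the $k$-th extreme, and Johnson (2020) proves convergence in relative entropy to the Gumbel law under von Mises type conditions. For the standard exponential df the limit entropy is $1+\gamma$, where $\gamma$ is Euler's constant.

These results assume a density. If exponential observations are recorded with finite precision, their df is geometric and the maxima have no nondegenerate limit law; see Anderson (1970) and Ottolini (2020). But the entropy of a discrete rv is a single number that ignores the values taken, and many laws share it. We therefore ask: *can the entropy of the extremes of a discrete df converge to a finite positive limit, and if not, how close can it come?*

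The closest earlier work known to us concerns ties for the maximum; see Eisenberg, Stengle and Strang (1993) and Bruss and Grübel (2003). For unbounded, positive, integer valued rvs, Baryshnikov, Eisenberg and Stengle (1995) show that the probability of a tie can converge only to zero. We know of no corresponding result for entropy.

Our approach is to write $H(M_n)/n$ as the Laplace transform of a positive measure. We test this measure against band-limited functions, as is usual in Tauberian remainder theory (Korevaar, 2004). The main test function comes from an extremal problem of Logan (1983). It detects gaps in the support of a measure, but our measure has no gaps near the origin, because each atom of $F$ spreads mass over a half line. The sharp constant thus needs a new inequality for partitions of the line, given in Lemmata 2.1 and 2.2.

### 1.1. Some definitions and preliminary results

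Let $\eta(p)=-p\log p$. The entropy of a discrete rv $X$ is $H(X)=\sum_a\eta(P(X=a))$. By a discrete df we mean any purely atomic df, and $\mathcal F$ is the class of those with no atom at $r(F)$. The letter $C$ denotes constants that may change from line to line.

**Definition 1.** Put $H_k(n)=H(X_{n-k+1:n})$ and $\overline H_k(F)=\limsup_n H_k(n)$. When this is finite, put $\operatorname{osc}_k(F)=\overline H_k(F)-\liminf_nH_k(n)$. The *least oscillation at level $h$* is
$$\omega_k(h)=\inf\{\operatorname{osc}_k(F):F\in\mathcal F,\ \overline H_k(F)\le h\},\qquad\inf\emptyset=\infty .$$
We omit the subscript when $k=1$.

**Definition 2.** The *cell* of an atom $a$ is the interval $I=(x_I,y_I)=(-\log F(a),-\log F(a-))$, of length $d_I$. The *mesh* of $F\in\mathcal F$ is
$$\delta(F)=\limsup_{y_I\to0}\log\frac{y_I}{x_I}=\limsup_{a\uparrow r(F)}\log\frac{P(X_1\ge a)}{P(X_1>a)}.$$

The cells are disjoint and cover $(0,\infty)$ up to a null set. We may take $X_j$ to be the atom whose cell contains $E_j$, where the $E_j$ are iid standard exponential rvs. Then $X_{n-k+1:n}$ corresponds to the $k$-th smallest $E_j$. In particular $H(M_n)$ is the value at $s=n$ of
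$$H(s)=\sum_I\eta(e^{-sx_I}-e^{-sy_I}),\qquad s>0.$$

For a bounded interval $I=(x,y)$ of length $d$, let $r_I=1/m$ on $I+md$ for $m=1,2,\ldots$, and $r_I=0$ elsewhere. Then
$$\frac d{v-x}\le r_I(v)\le\frac d{v-y}\quad\text{for almost all }v>y.\tag{1.1}$$
Let $\mu_I$ be the measure $r_I(v)\,dv$ plus an atom of mass $d$ at $y$. Put $\mu=\sum\mu_I$, summed over the bounded cells.

**Lemma 1.1.** *For every discrete df, $H(s)=s\int e^{-sv}\mu(dv)$.*

*Proof.* With $p_I=e^{-sx_I}-e^{-sy_I}$, we have $\eta(p_I)=sx_Ip_I-p_I\log(1-e^{-sd_I})$. Expanding the logarithm shows that the last term is $s\int e^{-sv}r_I(v)\,dv$; it vanishes for an unbounded cell. Since $x_I$ is the total length of the cells to the left of $I$, we also have $\sum_Ix_Ip_I=\sum_Jd_Je^{-sy_J}$, with $J$ running over the bounded cells. ∎

Thus $H(s)/s$ is nonincreasing, and $H(s)$ has the same upper and lower limits along the reals as along the integers. From now on $g(t)=\exp(t-e^t)$ is the reflected Gumbel density.

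**Lemma 1.2.** *For $F\in\mathcal F$, $\liminf_n H(n)\ge1+\gamma-\log\delta(F)$.*

*Proof.* Assume $\delta(F)<\delta'<\infty$. Choose a cell endpoint $b$ such that $\log(y_I/x_I)\le\delta'$ for all $I\subset(0,b)$. The rv $\log(n\min_{j\le n} E_j)$ has density $g$. By Jensen's inequality, the integral of $\eta(g)$ over $\log(nI)$ is at most $\eta(p_I)+p_I\log\delta'$ for these cells. Hence
$$H(n)\ge\int_{-\infty}^{\log(nb)}\eta(g)-(1-e^{-nb})\log\delta' .$$
Let $n\to\infty$ and use $\int\eta(g)=1+\gamma$. ∎

**Lemma 1.3.** *Let $\overline H(F)<\infty$. Let $\varphi$ be continuous and integrable, with $\hat\varphi(\xi)=\int\varphi(t)e^{-i\xi t}dt$ vanishing for $|\xi|>\Omega$. Then, as $y\to0$,*
$$\Big|\int_{(0,1]}\varphi\Big(\log\frac vy\Big)\frac{\mu(dv)}v-\overline H(F)\int\varphi\Big|\le C(1+\Omega)e^{\pi\Omega/2}\|\varphi\|_1\operatorname{osc}(F)+o(1).$$
*Here $C$ is absolute. For fixed $F$ and $\Omega$, the $o(1)$ is uniform over $L^1$-compact sets of such $\varphi$.*

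*Proof.* The function $H^\circ(s)=\int_{(0,1]}g(\log sv)\,\mu(dv)/v$ is bounded on $(0,\infty)$, and $H(s)-H^\circ(s)\to0$ as $s\to\infty$.

We have $\hat g(\xi)=\Gamma(1-i\xi)$. Let $\chi$ be the trapezoid equal to $1$ for $|\xi|\le\Omega$ and to $0$ for $|\xi|\ge\Omega+1$, and define $\psi$ by $\hat\psi=\chi/\hat g$. By A.1 and A.2 of the Appendix, $\|\psi\|_1\le C(1+\Omega)e^{\pi\Omega/2}$.

Put $\tilde\varphi=\varphi*\psi$. Then $\varphi=g*\tilde\varphi$ and $\int\tilde\varphi=\int\varphi$. So the difference to be estimated equals
$$\int\tilde\varphi(t)\big(H^\circ(e^{-t}/y)-\overline H(F)\big)\,dt,$$
and the bound follows by dominated convergence. It is uniform because $\varphi\mapsto\tilde\varphi$ is continuous in $L^1$. ∎

Section 2 states the results and Section 3 proves them. Appendix A lists the classical facts used.

## 2. Main Results

We begin with the exponential df recorded with precision $\delta$. The second theorem shows that this example is asymptotically extremal, and the third treats the $k$-th extremes.

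**Theorem 2.1.** *Let $F_\delta$ be the geometric df with $1-F_\delta(j)=e^{-\delta j}$, $j=0,1,\ldots$. As $\delta\to0$,*
$$\overline H(F_\delta)=1+\gamma-\log\delta+o(1),\qquad\operatorname{osc}(F_\delta)=\exp\{-(\pi^2+o(1))/\delta\}.$$

**Theorem 2.2.**

*(a) For every $\varepsilon>0$ there is $\delta_0>0$ such that every $F\in\mathcal F$ with $\overline H(F)<\infty$ and $\delta(F)\le\delta_0$ satisfies*
$$\operatorname{osc}(F)\ge\exp\{-(\pi^2+\varepsilon)/\delta(F)\}.$$

*(b) We have $\omega(h)>0$ for every $h\ge0$, and*
$$\log\frac1{\omega(h)}\sim\pi^2e^{h-1-\gamma}\qquad\text{as }h\to\infty.$$

**Remark 2.1.** For a density, normalization subtracts $\log a_n$ from the entropy, with $a_n$ regularly varying. No such subtraction gives $H(M_n)$ a finite limit if $F\in\mathcal F$ and $\delta(F)>0$.

Indeed, $1+H$ would then be slowly varying. By A.3, $R(v)=v+\mu(0,v]$ would be regularly varying of index $1$ at $0$. Take cells $(x,y)$ with $y\to0$ and $x\le\theta^2y$, where $\theta<1$ is fixed. By (1.1), $\mu$ has density at most $\theta/(1-\theta)$ on $(\theta y,y)$, which forces $R(y)=O(y)$. But $R$ jumps by at least $(1-\theta^2)y$ at $y$, whereas regular variation allows only jumps of size $o(R(y))$.

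Theorem 2.2 rests on two lemmata about the function
$$K(v)=\frac{\sin^2\pi v}{v(v+1)}=-\int_0^{2\pi}\sin\frac\xi2\,\cos\big(\xi(v+\tfrac12)\big)\,d\xi .\tag{2.1}$$
It has integral zero and is negative exactly on $(-1,0)$. Put $W(I)=\int K\,d\mu_I$.

An *admissible partition* of an interval is a family of disjoint open subintervals, each of length at most $1$, that covers it up to a null set. The *lattice* is the partition into the intervals $(n-1,n)$.

**Lemma 2.1.** *Every admissible partition of $(0,\infty)$ satisfies*
$$\sum_IW(I)\ge\sum_{n\ge1}W\big((n-1,n)\big)+\frac1{2000}\sum_Id_IK(y_I).$$

**Lemma 2.2.**

*(i) If $\varphi$ is continuous, $\varphi(v)=O(v^{-2})$ at infinity and $\int\varphi=0$, then $\sum_{n>-L}\int\varphi\,d\mu_{(n-1,n)}\to\sum_{n\in\mathbb Z}\varphi(n)$ as $L\to\infty$.*

*(ii) Take an admissible partition of $\mathbb R$ containing $(-1,0)$, and let $-L\to-\infty$ through its left endpoints. Then $S(L)=\sum_{I\subset(-L,\infty)}W(I)$ tends to a limit in $[0,\infty]$. The limit is zero only for the lattice.*

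For $k\ge2$ we prove that the least oscillation is positive, but we do not determine its rate.

**Theorem 2.3.** *For all $k\ge1$ and $h\ge0$, $\omega_k(h)>0$. If $F$ is discrete with an atom at $r(F)$, then $H_k(n)$ either is infinite for all $n$ or tends to $0$. Hence there is no discrete df for which $H_k(n)$ has a finite positive limit.*

## 3. Proofs

**Proof of Theorem 2.1.** Let $H^*$ be the entropy function of the df $\exp(-e^{-\delta j})$, $j\in\mathbb Z$, whose cells are $(e^{-\delta j},e^{-\delta(j-1)})$. Under this df and under $F_\delta$, the probability that $M_n=\lfloor\delta^{-1}\log n\rfloor+j$ is $O(e^{-\delta|j|})$, uniformly in $n$. For each $j$ the two probabilities differ by $o(1)$. Hence $H(n)-H^*(n)\to0$.

The function $H^*(e^t)$ has period $\delta$. Let $g_\delta$ be the convolution of $g$ with the uniform density on $(0,\delta)$. By Gibbs' inequality, the mean of $H^*(e^t)$ over a period is
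$$h_0=-\log\delta+\int\eta(g_\delta)\le-\log\delta-\int g_\delta\log g=1+\gamma-\log\delta+o(1).$$

By Lemma 1.1, $H^*(e^t)=\int g(t+\log v)\,\mu(dv)/v$. Here the positive measure $\mu(dv)/v$ is invariant under $v\mapsto e^\delta v$. So the $j$-th Fourier coefficient has modulus at most $h_0|\Gamma(1+2\pi ij/\delta)|$. By A.1,
$$\operatorname{osc}(F_\delta)\le4h_0\sum_{j\ge1}|\Gamma(1+2\pi ij/\delta)|\le\exp\{-(\pi^2+o(1))/\delta\}.$$
Also $\overline H(F_\delta)\le h_0+\operatorname{osc}(F_\delta)$. The matching lower bounds are Lemma 1.2 and Theorem 2.2(a), whose proofs do not use the present theorem. ∎

**Proof of Theorem 2.2 (a).** Suppose that the assertion fails. Then there are $\beta\in(1,2)$ and $F_N\in\mathcal F$ with
$$\overline H(F_N)<\infty,\qquad\delta_N=\delta(F_N)\to0,\qquad\operatorname{osc}(F_N)\le e^{-\pi^2\beta^2/\delta_N}.$$
Here $\delta_N>0$ by Lemma 1.2.

Put $K_1=K$ and $K_2(\zeta)=K(\beta(\zeta+\frac12)-\frac12)$. Both have integral zero, are nonnegative outside $(-1,0)$, and have Fourier transforms supported in $[-2\pi\beta,2\pi\beta]$. Also $K_2(0)>0$.

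*Rescaling.* For each $N$ choose a cell $(x,y)$ of $F_N$ such that $\ell=\log(y/x)$ is within $\delta_N/N$ of $\delta_N$. Take $y<1/e$ so small that $\log(y_I/x_I)\le(1+1/N)\delta_N$ for all cells meeting $(0,2y)$.

Use the coordinate $\zeta=\ell^{-1}\log(v/y)$, in which the chosen cell is $(-1,0)$. Let $\nu_I$ be the image of $1_{\{v\le1\}}\mu_I(dv)/(\ell v)$. In the range $v\le1$, it has density $r_I(v)$ with respect to $d\zeta$ and an atom of mass $d_I/(\ell y_I)$.

Apply Lemma 1.3 to $\varphi(t)=K_j(t/\ell)/\ell$, uniformly over the permitted values of $\ell$. Since $\beta^2>\beta$, we can take $y$ small enough for each $N$ that
$$\sum_I\int K_j\,d\nu_I\to0\quad\text{as }N\to\infty,\qquad j=1,2.\tag{3.1}$$

*Distant cells.* Let $-L\le-5$ be a left endpoint in the $\zeta$ scale, and put $b=ye^{-L\ell}$. Let $q(\zeta)$ be the density of the absolutely continuous part of $\sum_{I\subset(0,b)}\nu_I$. For large $N$ these cells have $d_I\le2\ell b$. So (1.1) gives, for almost all $v\in(b,1)$,
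$$\int_0^b\frac{dz}{v-z+2\ell b}\le q\le\int_0^b\frac{dz}{v-z-2\ell b},$$
where the upper bound requires $v-b>2\ell b$.

Since $b(\zeta+L)\ell\le v-b\le v(\zeta+L)\ell$, the lower bound is at least $-\log(\ell(\zeta+L+2))$. For $v<b$, replacing $b$ by the left endpoint of the cell containing $v$ gives $q\ge-\log(4\ell)$. For $v>1$ we have $q=0$ and $\zeta>1/\ell$. Thus, almost everywhere,
$$q+\log(\ell L)\ge-\log\Big(1+\frac{|\zeta|+4}L\Big)\ \text{ on }\mathbb R,\qquad q+\log(\ell L)\le L\ell+\log\frac L{L-3}\ \text{ on }(-1,0).$$

We may add the constant $\log(\ell L)$ to $q$ because $\int K_j=0$. Use the first bound where $K_j\ge0$ and the second where $K_j<0$. The atoms of the distant cells contribute nonnegatively. Hence these cells contribute at least $-\epsilon(L)-CL\ell$ to (3.1), where $\epsilon$ is a fixed continuous function tending to $0$ at infinity. Therefore, uniformly for bounded $L$,
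$$\sum_{I\text{ to the right of }-L}\int K_j\,d\nu_I\le\epsilon(L)+o(1).\tag{3.2}$$

*A limiting partition.* Write $d'$ for the length of a cell in the $\zeta$ scale. By (1.1), a cell to the left of $-1$ has $r_I\le d'/(1+\zeta)$ on $(-1,0)$. The negative part of $K_j$ is at most $C(1+\zeta)$ there. So
$$\int K_j^-\,d\nu_I\le Cd',\tag{3.3}$$
and this integral vanishes for all other cells. By (3.2), the sum of $\int K_1^+d\nu_I$ over the cells to the right of $-L$ is bounded in $N$.

Fix a compact set on which $K_1>0$. By (1.1), a short cell meeting this set has $\int K_1^+d\nu_I\ge cd'\log(1/d')$, with $c>0$ independent of $N$. So the cells shorter than $\theta$ that meet the set have total length $O(1/\log(1/\theta))$, uniformly in large $N$.

Now $K_1>0$ almost everywhere outside $(-1,0)$, so no length is lost to shrinking cells. By a diagonal argument, along a subsequence the cells converge to an admissible partition of $\mathbb R$ containing $(-1,0)$.

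If a sequence of cells converges to $I_\infty$, then $\int K_j\,d\nu_I\to\int K_j\,d\mu_{I_\infty}$. This holds because the atoms converge and the densities converge boundedly almost everywhere. In (3.2), retain finitely many limiting cells and bound the others from below by (3.3). Letting the retained family increase gives
$$\sum_{I_\infty\subset(-L,\infty)}\int K_j\,d\mu_{I_\infty}\le\epsilon(L)$$
at every left endpoint $-L<-5$ of the limiting partition.

For $j=1$, Lemma 2.2(ii) shows that this partition is the lattice. For $j=2$, Lemma 2.2(i) then gives $\sum_nK_2(n)\le0$. But all the terms are nonnegative and $K_2(0)>0$, a contradiction. ∎

**Proof of Theorem 2.2 (b).** Let $F\in\mathcal F$ with $\overline H(F)\le h$, and put $p=1-e^{-\delta(F)}$. By Lemma 1.2,
$$1/\delta(F)\le e^{h-1-\gamma}.\tag{3.4}$$
Apply Lemma 1.3 to $\varphi(t)=\big(\sin(\Omega t/2)/(\Omega t/2)\big)^2$, whose integral is $2\pi/\Omega$. Let $y\to0$ through right endpoints with $d_I/y_I\to p$, and keep only the atom at $y$. This gives
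$$p\le\frac{2\pi}\Omega\big(h+C(1+\Omega)e^{\pi\Omega/2}\operatorname{osc}(F)\big).$$
Taking $\Omega=2\pi(h+1)/p$, we get
$$\operatorname{osc}(F)\ge e^{-C(h+1)/p}.\tag{3.5}$$
Together with (3.4), this proves $\omega(h)>0$.

Fix $\varepsilon>0$ and take $\delta_0$ from part (a). If $\delta(F)\le\delta_0$, then (a) and (3.4) give $-\log\operatorname{osc}(F)\le(\pi^2+\varepsilon)e^{h-1-\gamma}$. If $\delta(F)>\delta_0$, then (3.5) gives the same bound for all large $h$, uniformly in $F$.

In the other direction, take $F_\delta$ with $1/\delta=e^{h-1-\gamma-\varepsilon}$. By Theorem 2.1, $\overline H(F_\delta)\le h$ for large $h$, and $-\log\operatorname{osc}(F_\delta)\sim\pi^2e^{h-1-\gamma-\varepsilon}$. Let $\varepsilon\to0$. ∎

**Proof of Lemma 2.1.** Put $\kappa(v)=\sin^2\pi v$. For $v>0$,
$$K(v)=\int_0^\infty e^{-\sigma v}\kappa(v)(1-e^{-\sigma})\,d\sigma .$$
So it suffices to prove the inequality with $K$ replaced throughout by $Q(v)=e^{-\sigma v}\kappa(v)$, for fixed $\sigma>0$. For $0<t<1$ put
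$$u=1-t,\qquad\rho=e^{-\sigma t},\qquad G(v)=G_t(v)=\sum_{m\ge1}Q(v+mt).$$
Then $G(v+1)=e^{-\sigma}G(v)$ and $G(v)=Q(v+t)+G(v+t)$.

*Step 1: the excess over the lattice.* The $t$-derivative of $\sum_mQ(v+mt)/m$ is $G_t'(v)$. Hence, for $I=(x,y)$ of length $d$,
$$\int Qr_I=\int_I\sum_m\frac{Q(v+md)}m\,dv=\int_I\sum_m\frac{Q(v+m)}m\,dv+\int_d^1\big(G_t(x)-G_t(y)\big)dt.$$
Summed over $I$, the first term on the right gives the value for the lattice.

Comparing a sum with an integral gives $G_t'(v)\le-Q(v)/t+\int_v^\infty|Q''|\le C_\sigma e^{-\sigma v}$. This one-sided bound allows us to sum under the $t$-integral. The excess of the partition over the lattice is therefore
$$\sum_Id_IQ(y_I)+\int_0^1D(t)\,dt,\qquad D(t)=G_t(0)-\sum_{d_I>t}\big(G_t(x_I)-G_t(y_I)\big).\tag{3.6}$$

*Step 2: a bound on the increase of $G$.* We claim that
$$G(y+\tau)\le G(y)+\tfrac12Q(y),\qquad y\in\mathbb R,\quad0\le\tau\le u.\tag{3.7}$$
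Put $z=\sigma+2\pi i$, $A=(1-e^{-\sigma\tau})/(e^{\sigma t}-1)$ and $Z=(1-e^{-z\tau})/(e^{zt}-1)$. The right side of (3.7) minus the left side equals
$$\tfrac12e^{-\sigma y}\big[A+\tfrac12-\operatorname{Re}\big((Z+\tfrac12)e^{-2\pi iy}\big)\big].$$
So it suffices to prove $|Z+\frac12|\le A+\frac12$, that is, $|Z|^2+|Z+1|^2\le A^2+(A+1)^2$.

Let $\alpha=\tau/t$ and $Y=\sigma t/2$. Since $|1-e^{-zv}|^2=(1-e^{-\sigma v})^2+4Q(v)$, the last inequality is equivalent to
$$\kappa(t+\tau)+\rho\kappa(\tau)\le\kappa(t)\,\frac{\sinh^2((1+\alpha)Y)+\rho\sinh^2(\alpha Y)}{\sinh^2Y}.\tag{3.8}$$

We have $0\le\sin\pi(t+\tau)\le(1+\alpha)\sin\pi t$ and $\sin\pi\tau\cos\pi t\le\alpha\sin\pi t$. Therefore $\kappa(t+\tau)\le(1+\alpha)^2\kappa(t)$, and
$$\kappa(t+\tau)+\kappa(\tau)=\kappa(t)+2\sin\pi(t+\tau)\sin\pi\tau\cos\pi t\le\big((1+\alpha)^2+\alpha^2\big)\kappa(t).$$
A convex combination of these two bounds shows that the left side of (3.8) is at most $((1+\alpha)^2+\rho\alpha^2)\kappa(t)$.

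The fraction in (3.8) is at least $(1+\alpha)^2+\rho\alpha^2$. To see this, compare Taylor coefficients in $Y$, using $(1+\alpha)^{2j}+\rho\alpha^{2j}\ge(1+\alpha)^2+\rho\alpha^2$ for $j\ge1$. This proves (3.7).

*Step 3: where $G$ exceeds $G(0)$.* Suppose that $0\le w<1$ and $G(w)>G(0)$. We claim that
$$w>2u,\qquad u<U:=\min\{1/4,\ 1-w,\ 0.56/\sigma\}.\tag{3.9}$$
Applying (3.7) at $y=0$ and at $y=t$ gives $G\le G(0)$ on $[0,u]\cup[t,1]$. So $u<w<1-u$.

Put $P(v)=e^{\sigma v}G(v)=\sum_{m\ge1}\rho^m\kappa(v-mu)$. Summing geometric series gives
$$\frac{P(v)}{P(0)}-1=T\,\frac{\kappa(v-u)-\kappa(u)-\rho\kappa(v)}{\kappa(u)},\qquad T=\frac{1-\rho}{1+\rho}\le\min\{1,\sigma/2\}.\tag{3.10}$$
Hence
$$e^{\sigma w}-1<T\Big(\frac{\kappa(w-u)}{\kappa(u)}-1\Big).$$
It follows that $\kappa(w-u)>e^{\sigma w}\kappa(u)$, and so $w>2u$. If $u\ge1/4$, then $w>1/2$ and $\kappa(u)\ge1/2$. This would give $\sigma/2<e^{\sigma w}-1<T$, which is false.

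Finally, $e^{\sigma w/2}<\sin\pi(w-u)/\sin\pi u\le(w-u)/u$. Thus
$$\sigma u\,e^{\sigma u/2}<\sigma(w-u)e^{-\sigma(w-u)/2}\le2/e<0.56\,e^{0.28},$$
which completes the proof of (3.9).

*Step 4: the integrated overshoot.* We claim that, for $w,\tau\in[0,1)$,
$$(e^\sigma-1)\int_\tau^1\big(G_{1-u}(w)-G_{1-u}(0)\big)^+du\le0.4995\,(1-\tau)\,Q(w-\tau).\tag{3.11}$$
By Step 3 we may assume $\tau<U$, and only those $u\in(\tau,U)$ that satisfy (3.9) contribute.

The function
$$f(u)=(e^\sigma-1)\sum_{m\ge1}\rho^m=\frac{e^\sigma-1}{e^{\sigma(1-u)}-1}$$
is increasing and log-convex, with $f(0)=1$. Since $1-U\ge3U$ and $(e^a-1)/(1-e^{-3a})$ increases with $a$,
$$f(U)\le1+\frac{e^{0.56}-1}{1-e^{-1.68}}<1.923 .$$
Thus $1\le f(u)\le1.923^{u/U}$ on $[0,U]$. As $0.923/\log1.923<1.412$, we obtain
$$\int_\tau^Uf(u)\,du\le1.412\,U-\tau.\tag{3.12}$$
In both cases below we use $G(w)-G(0)\le e^{-\sigma(w-\tau)}(P(w)-P(0))$ at the contributing values of $u$.

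First let $w\le1/2$. Iterate $P(v)=\rho(\kappa(v-u)+P(v-u))$ from $v=w$ until the argument lies in $[0,u]$, where $P\le P(0)$ by (3.10). This gives $P(w)-P(0)\le\kappa(w-\tau)\sum\rho^m$. By (3.12), the left side of (3.11) is at most $(0.353-\tau)Q(w-\tau)$, which suffices.

Next let $w>1/2$. From $\kappa(w+v)-\kappa(v)=\sin\pi w\,\sin\pi(w+2v)$ we get $P(w)-P(0)\le\sin\pi w\sum\rho^m$. Also $\sin\pi w\ge\sin\pi U\ge2\sqrt2\,U$. Therefore
$$1.412\,U-\tau\le1.412\,U(1-2.8\tau)\le0.4995\,(1-\tau)\sin\pi w\cos^2\pi\tau .$$
The last step uses $(1-\tau)\sin^2\pi\tau\le1.8\tau$ on $[0,1/4]$. This follows from $\sin^2\pi\tau\le\pi^2\tau^2$ when $\tau\le0.1$, and from $\sin^2\pi\tau\le2\tau$ otherwise. Since $0\le\sin\pi w\cos\pi\tau\le\sin\pi(w-\tau)$, (3.11) follows.

*Step 5: telescoping.* Put
$$B(v)=\min\Big\{G(\lfloor v\rfloor),\max_{[v,\lfloor v\rfloor+1]}G\Big\},\qquad V=G-B.$$
Then $B$ is nonnegative and nonincreasing, and it equals $G$ at the integers. Also $V(v+1)=e^{-\sigma}V(v)$, and $V^+=(G-G(0))^+$ on $[0,1)$. We claim that
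$$V(w)-V(y)\le\tfrac12Q(y)\quad\text{if }0\le w-y\le u.\tag{3.13}$$

By an integer translation, assume $w\in[0,1)$. If $B(y)=B(w)$, the claim is (3.7). This covers the case $V(w)>0$, since then $y>0$ by (3.9) and $B(y)=B(w)=G(0)$. Otherwise $V(w)\le0$ and $B(y)>B(w)$. The maximum in the definition of $B(y)$ is then attained at some $v\in[y,w]$. So $-V(y)\le G(v)-G(y)\le Q(y)/2$ by (3.7), which proves (3.13).

For an interval $(x,y)$ of length $d>t$, apply (3.13) with $w=x+1$. It gives
$$V(x)-V(y)\le(e^\sigma-1)V^+(x+1)+\tfrac12Q(y).$$
Since $\sum(B(x_I)-B(y_I))\le B(0)=G(0)$, we conclude that
$$D(t)\ge-\sum_{d_I>t}\big[(e^\sigma-1)V^+(x_I+1)+\tfrac12Q(y_I)\big].$$
Integrate the term belonging to $I$ over $0<t<d_I$. By (3.11) with $\tau=1-d_I$, after an integer translation, the integral is at most $0.9995\,d_IQ(y_I)$. Substituting in (3.6) proves the lemma. ∎

**Proof of Lemma 2.2 (i).** Take $L$ to be an integer. The atoms give $\sum_{n>-L}\varphi(n)$. The densities add up to $\sum_{1\le m\le v+L}1/m$, and we may subtract the constant $\sum_{m\le L}1/m$ because $\int\varphi=0$. The difference tends to $0$ pointwise and is $O(\log(2+|v|))$ uniformly in $L$. Dominated convergence applies. ∎

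**Proof of Lemma 2.2 (ii).** Let $I=(x,y)$ have midpoint $c$ and length $d\le1$. For $\operatorname{Re}s>0$,
$$\int e^{-sv}\mu_I(dv)=de^{-sy}-\frac{e^{-sx}-e^{-sy}}s\log(1-e^{-sd}).$$
Put $s=\varepsilon+i\xi$ with $0<\xi<2\pi$, and $\theta=\xi d/2$. As $\varepsilon\downarrow0$, this expression is bounded by $C(1+|\log\sin\theta|)$ and tends to
$$e^{-i\xi c}\,\frac{2\sin\theta}\xi\Big(\theta\cot\theta-\log(2\sin\theta)-\frac{i\pi}2\Big).$$
Combining this with (2.1) shows that $W(I)-\int_IJ$ is an even function of $c+\frac12$, where
$$J(v)=\frac\pi2\int_0^{2\pi}\sin\frac\xi2\,\sin\big(\xi(v+\tfrac12)\big)\,d\xi .$$
Thus $W(I)=W(I^*)+2\int_IJ$, where $I^*$ is the reflection of $I$ about $-\frac12$. Consequently
$$S(L)=W\big((-1,0)\big)+2\int_{-L}^{-1}J+\sum_{I\subset(0,\infty)}W(I)+\sum_{I\subset(-L,-1)}W(I^*).$$

For the lattice, $S(L)\to0$ by (i). The last two sums then have finite limits, because the total density is $O(\log(2+v))$. Since $J$ vanishes at infinity, $\int_{-L}^{-1}J$ converges as $L\to\infty$ through all real values.

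Subtract the identity for the lattice from the general one. This shows that $\lim S(L)$ is the sum of two excesses in the sense of Lemma 2.1: that of the right part of the partition, and that of the reflected left part. Each excess is nonnegative. It vanishes only if all right endpoints of that part are integers, which makes the part a lattice. ∎

**Proof of Theorem 2.3.** With $s=n-k+1$, the $k$-th extreme selects the cell $I$ with probability
$$p_I(s)=\frac{s(s+1)\cdots(s+k-1)}{(k-1)!}\int_I(1-e^{-v})^{k-1}e^{-sv}dv .$$

Suppose first that $F$ has an atom at $r(F)$, and that the entropy has a finite value $h_1$ at $s=s_0$. The cells of the other atoms are bounded away from $0$. So they satisfy $p_I(s)\le\epsilon_sp_I(s_0)$ with $\epsilon_s\to0$. For large $s$ they contribute at most $\epsilon_sh_1+\eta(\epsilon_s)$ to the entropy, and the remaining probability tends to $1$. Hence $H_k(n)\to0$.

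It remains to prove $\omega_k(h)>0$ for $k\ge2$. Suppose instead that there are $F_N\in\mathcal F$ with $\overline H_k(F_N)\to h_0\le h$ and $\operatorname{osc}_k(F_N)\to0$.

*Rescaling.* The logarithm of the $k$-th smallest $E_j$ has density bounded by a constant $C_k$. Thus $\limsup_s\max_Ip_I(s)\le C_k\delta(F_N)$. Since entropy is at least $-\log\max_Ip_I$, the meshes $\delta(F_N)$ are bounded away from $0$.

Choose a cell $(x_N,y_N)$ of $F_N$ with $x_N/y_N$ bounded away from $1$. Let $y_N\to0$ so fast that $H_k(n)\to h_0$ uniformly for $s\ge y_N^{-1/2}$. Divide all cells by $y_N$. Along a subsequence, the chosen cell tends to $(\alpha,1)$ with $0\le\alpha<1$.

In the variable $z=sy_N$, the probability of a rescaled cell $I=(x,x+d)$ is
$$P_I(z)=c_N(z)e^{-zx}\int_0^dw_N(x+\tau)e^{-z\tau}d\tau,$$
where
$$c_N(z)=\frac{\prod_{j=0}^{k-1}(z+jy_N)}{(k-1)!},\qquad w_N(v)=\Big(\frac{1-e^{-y_Nv}}{y_N}\Big)^{k-1}.$$
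These functions are analytic for $\operatorname{Re}z>0$.

*A zero in the right half plane.* Let $E(z)=\int_\alpha^1v^{k-1}e^{-zv}dv$. It is entire of exponential type and tends to $0$ at both ends of the imaginary axis. By A.4 it has a zero $z_*$. We locate this zero by the argument of Pólya (1918). Integration by parts gives
$$ze^zE(z)=\alpha^{k-1}\big(e^{z(1-\alpha)}-1\big)+\int_\alpha^1(k-1)v^{k-2}\big(e^{z(1-v)}-1\big)dv.$$
The real part of this is negative when $\operatorname{Re}z\le0$ and $z\ne0$. Since also $E(0)>0$, we have $\operatorname{Re}z_*>0$.

*Ordinary cells.* Let $\mathcal R$ be an open rectangle, with compact closure in $\operatorname{Re}z>0$, that contains $z_*$ and a real segment. Choose $z_0=z_0(N)\in y_N\mathbb N$ tending to $\frac12\inf_{\mathcal R}\operatorname{Re}z$.

Call a cell *ordinary* if $d\le\theta$ or $x\ge1/\theta$, where $\theta<1-\alpha$ is small and fixed. The following estimates are uniform for $z\in\mathcal R\cup\{z_0\}$.

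- If $d\le\theta$, the integral in $P_I(z)$ is $(1+O(\theta))\int_Iw_N$.
- If $x\ge1/\theta$, the integral is $(1+O(\theta))\,w_N(x)(1-e^{-zd})/z$. This follows from $1\le w_N(x+\tau)/w_N(x)\le(1+\tau/x)^{k-1}$ and $|1-e^{-zd}|\asymp\min\{d,1\}$.

Hence, for ordinary cells,
$$P_I(z)=P_I(z_0)\exp\{-(z-z_0)x+b_I(z)\},$$
where $b_I$ is analytic on $\mathcal R$, real on the real axis, and bounded uniformly in $I$ and $N$. So $\eta(P_I(z))$ extends analytically to $\mathcal R$, with modulus at most $C\big(P_I(z_0)+\eta(P_I(z_0))\big)$.

The entropy at $z_0$ is bounded, so the sum of these extensions is bounded uniformly in $N$. By Montel's theorem it converges locally uniformly, along a subsequence, to an analytic function $\Phi$.

*The other cells.* There are at most $\theta^{-2}+1$ of these, and for large $N$ the chosen cell is among them. Along a further subsequence they converge to nondegenerate intervals $I_1=(\alpha,1),I_2,\ldots,I_m$. Their probabilities converge to
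$$P_j(z)=\frac{z^k}{(k-1)!}\int_{I_j}v^{k-1}e^{-zv}dv.$$
Approximating a real $z\in\mathcal R$ by points of $y_N\mathbb N$, we obtain
$$\Phi(z)-\sum_{j=1}^mP_j(z)\log P_j(z)=h_0 .$$

Continue this identity within $\mathcal R$ to a point near $z_*$, avoiding the zeros of the $P_j$, and then once around $z_*$. Each $\log P_j$ changes by $2\pi i\,n_j$, where $n_j\ge0$ is the order of vanishing of $P_j$ at $z_*$. Hence $\sum_jn_jP_j\equiv0$. But $n_1\ge1$, and every $P_j$ is positive on $(0,\infty)$. This contradiction proves the theorem. ∎

## Appendix A

**A.1.** For real $\xi$, $|\Gamma(1+i\xi)|^2=\pi\xi/\sinh\pi\xi$, and $(\Gamma'/\Gamma)(1+i\xi)=O(\log(2+|\xi|))$.

**A.2.** If $\hat\psi$ is Lipschitz with compact support, then $\|\psi\|_1\le C(\|\hat\psi\|_2+\|\hat\psi'\|_2)$. This follows from the Cauchy–Schwarz inequality and Plancherel's theorem.

**A.3** (Karamata; see Korevaar, 2004, Chapter IV). Let $m$ be a positive measure on $(0,\infty)$. If $\ell(s)=s\int e^{-sv}m(dv)$ is slowly varying at infinity, then $m(0,v]\sim v\,\ell(1/v)$ as $v\to0$.

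**A.4** (Hadamard). An entire function of exponential type with no zeros has the form $e^{a+bz}$.
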